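\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\large\textbf{How Far Can a Probit Tipping Value Exceed the Reduced Form?\\
Bounds for Binary Treatments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A probit sensitivity analysis can report that a treatment effect survives a direct
effect of the instrument larger than the whole reduced form. We bound what any
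procedure can validly claim of this kind when outcome, treatment and instrument are
binary. Every recursive bivariate probit, under every covariate distribution, is
observationally equivalent to a model with no treatment effect, a different copula
and a possibly nonlinear outcome index. A procedure valid in that model exceeds the
reduced form with probability at most its level. If joint normality is maintained
and the outcome index is unrestricted, then locally to zero effect and zero error
correlation the information available for exceeding the reduced form is at most a
universal fraction, about $1.15\%$, of that in a balanced experiment. The constant is
sharp, and an explicit bound holds at every other correlation. For small effects at
zero correlation we also derive the factor by which probit refits overshoot the
reduced form, and show that it is unbounded.
\end{abstract}

\section{Introduction}

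A sensitivity analysis in the manner of \citet{chr} is often summarized by a tipping
value, the direct effect of the instrument that would overturn the finding. With one
instrument in a linear model, the estimate changes sign when the direct effect
reaches the reduced form. At that point nothing is left for the treatment to explain.

Probit models appear to offer more. For the fertility design of \citet{ae},
\citet{tw}, henceforth TW, report a reduced form of $0.007$ in absolute value. Their
bivariate-probit effect stays significant up to a direct effect of $0.016$ and keeps
its sign up to $0.019$. We ask how far past the reduced form a valid analysis can go,
and which assumption takes it there.

\paragraph{Relation to \citet{tw}.} TW extend plausible exogeneity to probit average
effects by refitting the model at each assumed violation. For a continuous treatment
and one instrument they obtain the refit curve and its zero exactly. For a binary
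treatment they compute tipping values numerically, and they interpret them as
conditional on the specification (their Section~6). We treat the binary case. Two of
our three propositions restrict every procedure, so they limit any refinement of the
refit method. The third concerns TW's own estimators.

\paragraph{Contributions.} (i) For every treatment coefficient $\delta$ and error
correlation $\rho$, we construct one copula under which a model with no treatment
effect reproduces the bivariate probit exactly, whatever the covariates
(Proposition~\ref{prop:twin}). The errors keep their normal marginals and their
independence of the regressors, while the outcome index may become nonlinear. To
first order in $\delta$, their distribution function is within about $0.0057|\delta|$ of a
bivariate normal one. The reduced form is a ceiling, at every sample size, for any
procedure that tolerates this departure. (ii) Under exact normality with an
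unrestricted outcome index, we bound the local asymptotic probability of passing
the ceiling, for all designs with bounded indices (Proposition~\ref{prop:info}). At
$\rho=0$ the bound is attained: normality supplies at most about $1.15\%$ of the
information in a balanced experiment. (iii) At $\rho=0$ and $\delta\to0$, TW's refits
overshoot the probit reduced form by exactly their gain in precision over it
(Proposition~\ref{prop:refit}). This yields examples with nearly normal errors and no
treatment effect, in which their union interval excludes zero over a support
arbitrarily many times the true violation.

\paragraph{Related literature.} \citet{aet} asked whether bivariate-probit estimates
are driven by the instrument or by functional form. \citet{fs} give identification
conditions for linear indices. Without an exclusion restriction, \citet{mm} and
\citet{hl} exhibit particular failures of identification with one binary regressor.
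For continuous regressors \citet{hl} give numerical evidence that identification is
at best weak. They also note the finding of \citet{chiburis} that, with unrestricted
errors and no instrument, threshold crossing does not tighten the worst-case bounds.
The concern is therefore not new. We add an exact equivalence for all parameter
values and designs, in which a single copula must fit all covariate values at once,
and a sharp constant for the weakness of identification by normality. \citet{kw}
study when parametric estimators agree with linear IV under a valid instrument, and
\citet{hh} study what a linear index alone identifies in a selection model.

\section{Model and estimands}
\label{sec:model}

\subsection{A threshold model with a possibly invalid instrument}

We observe $n$ independent copies of $(y,d,w)$ with $w=(x',z)'$. The outcome $y$, the
treatment $d$ and the instrument $z$ are binary, and $x$ includes a constant. The model is
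\begin{equation}
d=\indic\{v\le a(w)\},\qquad y=\indic\{\varepsilon\le b(w)+\delta d\}.
\label{eq:model}
\end{equation}

\begin{assumption}\label{a:base}
The errors $(v,\varepsilon)$ are independent of $w$ and have standard normal marginals,
and $0<\Pr(z=1\mid x)<1$.
\end{assumption}

We call \eqref{eq:model} a \emph{bivariate probit} if the errors are jointly normal with
correlation $|\rho|<1$, and a \emph{no-effect model} if $\delta=0$. The average partial
effect $\E[\Phi(b+\delta)-\Phi(b)]$ has the sign of $\delta$. TW take $a=w'\pi$ and
$b=x'\beta+\gamma z$, where $\gamma$ is the violation of the exclusion restriction.

Write $\ph$ for the normal density, $\Phi_2(\cdot,\cdot\,;\rho)$ for the bivariate normal
distribution function, and
\[
\sigma=\sqrt{1-\rho^2},\qquad V(s)=\Phi(s)\Phi(-s),\qquad
\lambda=\ph/V,\qquad \omega=\ph^2/V .
\]

\subsection{The direct effect and the reduced form}

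Let $d(j)=\indic\{v\le a(x,j)\}$ and $y(k,j)=\indic\{\varepsilon\le b(x,j)+\delta k\}$. The
direct effect on the probability scale, at the realized treatment, and the reduced form are
\[
p=\E[y(d,1)-y(d,0)],\qquad
R=\E\big[\Pr(y=1\mid x,z=1)-\Pr(y=1\mid x,z=0)\big].
\]
If $z$ is independent of $x$, then $R$ is the usual least-squares coefficient. Since
$R=\E[y(d(1),1)-y(d(0),0)]$, treating the cases $z=0$ and $z=1$ in turn gives
\begin{equation}
R-p=\E\big[y(d(1),1-z)-y(d(0),1-z)\big],
\label{eq:decomp}
\end{equation}
a familiar decomposition \citep{air,ffl}. When the instrument raises $a$, the right
side is zero or has the sign of $\delta$. In a no-effect model $p=R$, whichever value
the treatment is held at. Recoding $y$ if necessary, we take positive direct effects
to be the threatening ones.

\subsection{Tipping values}

\begin{definition}[Level of a tipping value]\label{def:level}
A statistic $\hat T\ge0$ has level $\alpha$ on a class of no-effect models if
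$\Pr(\hat T>p)\le\alpha$ in every member of the class with $p\ge0$.
\end{definition}

This is a minimal requirement. Suppose that for each $\bar p$ a method returns an
interval with coverage at least $1-\alpha$ whenever $p\in[0,\bar p]$. Let $\hat T$ be the
infimum of the $\bar p$ whose interval contains zero. In a no-effect model,
$\hat T>p$ implies that the interval for $\bar p=p$ misses the truth, so $\hat T$ has
level $\alpha$.

\section{Limits on tipping values}
\label{sec:limits}

\subsection{An unknown copula: the reduced form is a ceiling}

To pass the reduced form, a procedure must reject every no-effect model with $p=R$.
Rich covariates might seem to allow this. They reveal a $2\times2$ table at each value
of $(a,b)$, and a no-effect model has to fit all these tables with one error
distribution. The next result shows that it always can.

\begin{proposition}[No-effect twin]\label{prop:twin}
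For every $\delta\in\R$ and $|\rho|<1$ there is a copula $C_{\delta,\rho}$, with a smooth
positive density on $(0,1)^2$, that has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item Take a bivariate probit with parameters $(\delta,\rho)$, any indices $a,b$ and any
law of $w$. The no-effect model with first-stage index $a$, outcome index
$b^\circ(w)=\Phi^{-1}\{\Pr(y=1\mid w)\}$ and copula $C_{\delta,\rho}$ generates the same law
of $(y,d,w)$. We call it the twin.
\item For fixed $\rho$, as $\delta\to0$,
\[
\inf_{|\rho'|<1}\ \sup_{s_1,s_2}\big|C_{\delta,\rho}(\Phi(s_1),\Phi(s_2))-\Phi_2(s_1,s_2;\rho')\big|
=\kappa|\delta|+O(\delta^2),
\]
where $\kappa=\ph(0)\min_t\max_s|V(s)-t\ph(s)|\approx0.0057$.
\item If $(a(w),b(w))$ has support $\R^2$, every no-effect model that satisfies
Assumption~\ref{a:base} and generates this law has the copula $C_{\delta,\rho}$.
\end{enumerate}
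\end{proposition}

The proof is in Appendix~\ref{app:twin}. Matching the tables determines the candidate
function, much as a constant odds ratio determines the family of \citet{plackett}.
The work lies in showing that its density is positive. This needs a Mills-ratio
inequality when $\delta$ and $\rho$ have opposite signs, as they do in both of TW's
baseline bivariate-probit fits. Here and below, decimals attached to constants are
numerical evaluations of the displayed formulas, and no proof depends on them.

\begin{corollary}[Ceiling]\label{cor:ceiling}
Let the data follow a bivariate probit with $R\ge0$. If $\hat T$ has level $\alpha$ on a
class containing the twin, then $\Pr(\hat T>R)\le\alpha$, whatever the sample size.
Conversely, if $\hat L$ is a $1-\alpha$ lower confidence limit for $R$, then
$\max(\hat L,0)$ has level $\alpha$ on all no-effect models. Both statements also hold
with pointwise asymptotic levels.
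\end{corollary}

Both directions follow from $p=R$ in no-effect models, the first together with
part~(a). Thus a consistent reduced-form confidence limit converges to the largest
attainable tipping value.

\begin{remark}[The outcome index]\label{rem:index}
Without covariates, $b^\circ$ has TW's form $\beta+\gamma z$, and the twin differs from their
model only in its copula. The index is also linear in a saturated specification with
cell-specific violations. Otherwise it lies within $|\delta|$ of $b$ but need not be
additive in $x$ and $z$.
\end{remark}

\subsection{Exact normality: a sharp information bound}

A researcher who is certain of joint normality can dismiss the twin. We now measure
what that certainty is worth. Define
\begin{equation}
e_t(s)=\frac{V(s)-t\ph(s)}{\sqrt{V(s)}},\qquad
K=\min_t\max_s e_t(s)^2,\qquad
K'=\sqrt{\frac\pi8}\,\max_s\{\lambda(s)-2\ph(s)\}\,e_{t^*}(s)^2,
\label{eq:K}
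\end{equation}
where $t^*$ attains the minimum. Numerically $t^*\approx0.5596$, $K\approx0.00287$ and
$K'\approx0.0043$, and $|e_{t^*}|$ is largest at $s=0$ and $|s|\approx2.03$.

Fix the law of $w$, bounded indices $a,b$ and a correlation $\rho$. Let
$p_{jk}=\Pr(y=j,d=k\mid w)$ in the bivariate probit with $\delta=0$, put
$\xi=(a-\rho b)/\sigma$, and set
\begin{equation}
J=\min_t\ \E\Big[\ph(b)^2\{V(\xi)-t\ph(\xi)\}^2\sum_{j,k}p_{jk}^{-1}\Big].
\label{eq:J}
\end{equation}
At $\rho=0$ this reduces to $J=\min_t\E[\omega(b)\,e_t(a)^2]$.

\begin{proposition}[The value of joint normality]\label{prop:info}
Let $P_n$ be the bivariate probit with indices $a,b$, correlation $\rho$ and
$\delta=h/\sqrt n$, where $h>0$. Suppose its reduced form satisfies $R_n\ge0$.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $\hat T_n$ have asymptotic level $\alpha\in(0,1)$ uniformly over the no-effect
bivariate probits with first-stage index $a$, outcome index in a sup-norm
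neighborhood of $b$, and correlation in a neighborhood of $\rho$. Then
\[
\limsup_{n\to\infty}P_n(\hat T_n>R_n)\le\Phi\big(h\sqrt J-\Phi^{-1}(1-\alpha)\big).
\]
\item For every such design,
\[
J\le\frac2\pi\,\frac{K+K'|\rho|}{\sqrt{1-\rho^2}},
\qquad\text{and}\qquad J\le K\,\E[\omega(b)]\quad\text{if }\rho=0 .
\]
\item Let $\rho=0$. Then $J=K\,\E[\omega(b)]$ in a design with a valid instrument and no
covariates. Whenever $w$ has finite support and $J>0$, some $\hat T_n$ attains the
bound in (a).
\end{enumerate}
\end{proposition}

The proof (Appendix~\ref{app:info}) replaces the twin's copula by a nearby normal one
and applies the Neyman--Pearson lemma. Part (c) uses the link between uniform
approximation and designs for discriminating between models \citep{af}.

For comparison, an experiment that assigns $d$ by a fair coin has information
$\E[\omega(b)]/4$ about $\delta$ at zero. At $\rho=0$, normality therefore yields at most the
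fraction $4K\approx1.15\%$ of it, and about $87$ times as many observations are needed
even in the best design. Equivalently, with a constant outcome index, normality is
worth no more than a valid balanced instrument that moves the treatment rate by
$2\sqrt K\approx10.7$ points. For $|\rho|\le0.5$, part (b) keeps $J$ below $2.4\%$ of
$1/(2\pi)$, the largest information such an experiment can have. We do not claim that
the bound is sharp for $\rho\ne0$.

\begin{remark}[Why $K$ is small]
We have $V(s)-t\ph(s)=\Cov(tv-2\Phi(v),\indic\{v\le s\})$. The Cauchy--Schwarz inequality
then gives the closed-form bound
\[
K\le\min_t\Var\{2\Phi(v)-tv\}=\frac13-\frac1\pi<0.016 .
\]
Near $\rho=0$, a small treatment effect acts like selection that is linear in $\Phi(v)$,
the specification of \citet{olsen}. Normal selection is linear in $v$, and the two
variables are nearly collinear.
\end{remark}

\subsection{How far the refits overshoot}

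TW fix $\gamma=\gamma_0$ and re-estimate the other parameters. They use either the
bivariate-probit likelihood or a two-step probit whose control is the generalized
residual $r_d=\lambda(a)\{d-\Phi(a)\}$. Neither fit has to reproduce the reduced form,
so \eqref{eq:decomp} does not force its sign to change at $R$.

\begin{assumption}\label{a:refit}
The data follow a bivariate probit with $a=w'\pi$, $\pi_z>0$, $b=x'\beta$ and $\rho=0$.
The vector $w$ is bounded and $\E[ww']$ is nonsingular. The estimators maximize over a
fixed compact parameter set whose interior contains the true value at $\delta=0$.
\end{assumption}

Let $\langle f,g\rangle=\E[\omega(b)fg]$. Let $\tilde z$ and $\tilde\Phi$ be the residuals
from projecting $z$ and $\Phi(a)$ on $x$ in this inner product, and put
\[
S=\frac{\langle\tilde z,\tilde\Phi\rangle^2}{\|\tilde z\|^2},\qquad N=\|\tilde\Phi\|^2-S\ge0 .
\]
Thus $S$ measures the strength of the instrument, and $N$ measures the part of the
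propensity score that is not linear in $w$. Let $\gamma_R$ be the population coefficient
on $z$ in a probit of $y$ on $w$.

\begin{proposition}[Overshoot]\label{prop:refit}
Let Assumption~\ref{a:refit} hold with $\langle\tilde z,\tilde\Phi\rangle>0$. For either
estimator and all small $\delta>0$, there is a smallest positive offset $\gamma^*$ at which
the limit of the refitted effect vanishes, and
\begin{equation}
\lim_{\delta\downarrow0}\frac{\gamma^*}{\gamma_R}=1+\frac{N+J}{S}.
\label{eq:over}
\end{equation}
Without covariates, $N=0$ and the limit lies in $[1,\,1+K/\{\Var(z)\Delta^2\}]$, where
$\Delta$ is the effect of $z$ on the treatment rate. The upper endpoint is attained by
one such design, and the limit is unbounded over such designs.
\end{proposition}

The proof (Appendix~\ref{app:refit}) is a local sensitivity calculation of the kind in
\citet{ags}. The ratio has the same limit on the probability scale, because both
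offsets convert by the factor $\E[\ph(b)]+o(1)$.

At $\delta=0$ the probit estimate of $\delta$ has asymptotic variance $1/(S+N+J)$, while
the reduced-form coefficient, rescaled to estimate $\delta$, has variance $1/S$. The
overshoot therefore equals the gain in precision. Both come from linearity of the
index ($N$) and from normality ($J$). Only $J$ is capped by
Proposition~\ref{prop:info}. A researcher who also trusts an additive index obtains
$N$, which our constant does not bound.

\begin{corollary}[Robustness without an effect]\label{cor:example}
For every $B\ge1$ and $\epsilon>0$ there is a no-effect model with no covariates, outcome
index $\beta+\gamma z$ and $\gamma>0$, such that:
\begin{enumerate}[label=(\roman*),nosep]
\item its error distribution function is uniformly within $\epsilon$ of a bivariate normal one;
\item a bivariate probit with a valid instrument fits its observable law exactly;
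\item for either estimator, TW's union of Wald intervals over $\gamma_0\in[0,B\gamma]$ lies
in $(0,\infty)$ with probability tending to one.
\end{enumerate}
\end{corollary}

This is consistent with TW's coverage result, which maintains their model. By (ii),
however, no specification test could reveal the problem.

\section{Implications for the published applications}

We use the figures in Section~6 of TW and estimate nothing anew. In the fertility
data the reduced form is $0.007$ in absolute value, with a standard error of roughly
$0.025\times0.061\approx0.0015$. The significance tipping values of the bivariate and
two-step probits, $0.016$ and $0.014$, exceed it by more than four standard errors. By
Corollary~\ref{cor:ceiling}, such an excess cannot be supported by threshold crossing,
independence and normal marginals alone, even if the data are exactly bivariate probit.

Proposition~\ref{prop:refit} suggests a rough check, since the estimated correlation
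there is only $0.059$. The linear estimate moves by $1/0.061=16.4$ per unit of direct
effect. On the way to zero, the two probit estimates move by $0.211/0.019=11.1$ and
$0.213/0.017=12.5$. The ratios of slopes, $1.5$ and $1.3$, are close to the squared ratios
of standard errors, $1.6$ and $1.4$. The rest of the gap comes from the larger probit
baseline, which the proposition does not explain.

In the Catholic-schooling data both significance tipping values, $0.019$, lie below the
reduced form of $0.027$. The ceiling raises no objection to them.

\section{Conclusion}

With a binary treatment, the reduced form is the largest tipping value that can be
defended without restricting the copula or the outcome index. Joint normality alone
allows more, but at zero effect and zero correlation its information is at most the
fraction $4K$ of that in a balanced experiment, and this bound is attained. We suggest
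reporting the reduced-form confidence limit next to a probit tipping value, and
reading any excess over the reduced form as evidence from functional form. The ceiling
holds for all parameter values. The information bound and the overshoot formula are
local in the treatment effect, and the sharp constant at nonzero correlation remains open.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Preliminaries}

Let $M=\ph/\Phi$. \citet{sampford} shows that $-1<M'<0$ and that $M$ is strictly convex.
Hence $\lambda(s)=M(s)+M(-s)$ is even, strictly convex, increasing in $|s|$ and
$1$-Lipschitz. The function $\omega$ is even and
$(\log\omega)''=-2-M'(s)-M'(-s)<0$, so $\omega\le\omega(0)=2/\pi$.

For fixed $a$ and $\rho$ write
\[
\xi(s)=\frac{a-\rho s}{\sigma},\qquad g_1(s)=\ph(s)\Phi(\xi(s)),\qquad
g_0(s)=\ph(s)\Phi(-\xi(s)),\qquad \ph_2(s)=\frac{\ph(s)\ph(\xi(s))}{\sigma}.
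\]
Under joint normality $g_k$ is the density of $\varepsilon$ on the event $d=k$, and
$\ph_2(s)$ is the joint density of $(v,\varepsilon)$ at $(a,s)$. We use
\begin{equation}
g_0+g_1=\ph,\qquad \partial_ag_1=-\partial_ag_0=\ph_2,\qquad g_1'(s)=-sg_1(s)-\rho\ph_2(s),
\label{eq:g}
\end{equation}
and the classical identity $\partial_\rho\Phi_2(a,s;\rho)=\ph_2(s)$.

\subsection{Proof of Proposition~\ref{prop:twin}}
\label{app:twin}

\emph{The candidate.} At index values $(a,b)$, the bivariate probit has $\Pr(d=1)=\Phi(a)$ and
\[
\Pr(y=1,d=1)=P(a,b)\equiv\int_{-\infty}^{b+\delta}g_1,\qquad
\Pr(y=1)=Q(a,b)\equiv P(a,b)+\int_{-\infty}^{b}g_0 .
\]
Put $f_1=g_1(b+\delta)$, $f_0=g_0(b)$ and $G=\int_b^{b+\delta}\ph_2$. Then
$\partial_bQ=f_0+f_1>0$ and $\partial_aQ=G$. Also $Q$ lies between $\Phi(b)$ and
$\Phi(b+\delta)$. So $(a,b)\mapsto(u,q)=(\Phi(a),Q(a,b))$ is a diffeomorphism from $\R^2$
onto $(0,1)^2$, and
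\begin{equation}
C_{\delta,\rho}\big(\Phi(a),Q(a,b)\big)=P(a,b)
\label{eq:C}
\end{equation}
defines a smooth function $C=C_{\delta,\rho}$. Its value is the probability of the
intersection of two events with probabilities $u$ and $q$, so
$\max(u+q-1,0)\le C\le\min(u,q)$. It therefore extends continuously to $[0,1]^2$ with
the boundary values of a copula. It remains to prove $\partial_u\partial_qC>0$.

\emph{Positivity.} We have $\partial_qC=f_1/(f_0+f_1)$. We must show that
$L=\log(f_1/f_0)$ has a positive derivative in $a$ along each level curve of $Q$. With
$\Lambda=M(\xi(b+\delta))+M(-\xi(b))$,
\[
\partial_aL=\frac\Lambda\sigma,\qquad \partial_bL=-\delta-\frac{\rho\Lambda}\sigma,\qquad
\frac{db}{da}=-\frac{G}{f_0+f_1}.
\]
Hence
\begin{equation}
(f_0+f_1)\frac{dL}{da}=\delta G-\frac{\Lambda D}{\sigma},\qquad D\equiv-(f_0+f_1+\rho G).
\label{eq:pos}
\end{equation}
If $\delta=0$, then $G=0$ and $D<0$, so \eqref{eq:pos} is positive. If $\delta\ne0$, then
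$\delta G>0$, so \eqref{eq:pos} is positive whenever $D\le0$.

Suppose $D>0$. Then $\rho G<0$, so $\rho\delta<0$. The substitution
$(b,\delta,\rho)\mapsto(-b,-\delta,-\rho)$ leaves $f_0$, $f_1$, $\Lambda$, $\delta G$ and $\rho G$
unchanged. We may thus assume $\delta>0>\rho$, which makes $\xi(s)$ increasing. Integrate
the last identity in \eqref{eq:g} over $[b,b+\delta]$ and use $g_1(b)=\ph(b)-f_0$. This
gives the first of the two expressions
\[
D=\int_b^{b+\delta}s\,g_1(s)\,ds-\ph(b)=-\int_b^{b+\delta}s\,g_0(s)\,ds-\ph(b+\delta),
\]
and the second follows from $\int_b^{b+\delta}s\ph(s)\,ds=\ph(b)-\ph(b+\delta)$. Since
$D>0$, they force $b<0<b+\delta$ and
\[
D<\int_0^{b+\delta}|s|\,g_1(s)\,ds,\qquad D<\int_b^0|s|\,g_0(s)\,ds .
\]
Because $M$ decreases and $\xi$ increases, every $s\in[b,b+\delta]$ satisfies
\begin{align*}
M(\xi(b+\delta))\,g_1(s)&\le M(\xi(s))\,g_1(s)=\sigma\ph_2(s),\\
M(-\xi(b))\,g_0(s)&\le M(-\xi(s))\,g_0(s)=\sigma\ph_2(s).
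\end{align*}
Multiply the two bounds on $D$ by the corresponding terms of $\Lambda$ and add. As
$|s|\le\delta$ on $[b,b+\delta]$,
\[
\frac{\Lambda D}{\sigma}<\int_b^{b+\delta}|s|\,\ph_2(s)\,ds\le\delta G .
\]
So \eqref{eq:pos} is always positive, and $C$ is a copula with a positive density.

\emph{Parts (a) and (c).} Let $(\Phi(v),\Phi(\varepsilon))$ have distribution function $C$,
independently of $w$. Given $w$, the no-effect model with $b^\circ=\Phi^{-1}(Q(a,b))$ has
$\Pr(d=1)=\Phi(a)$, $\Pr(y=1)=Q$ and $\Pr(y=d=1)=P$. These three numbers determine the
table, which proves (a). Conversely, an equivalent no-effect model must have the
indices $a$ and $b^\circ$, so its copula satisfies \eqref{eq:C} almost surely. Full support
and continuity give (c).

\emph{Part (b).} Fix $(u,q)=(\Phi(a),\Phi(b^\circ))$ and vary $\delta$. Holding $Q$ fixed
requires $db/d\delta=-f_1/(f_0+f_1)$, so $\partial_\delta C=f_0f_1/(f_0+f_1)$. This expression is
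$1$-Lipschitz in each $f_k$. Both $b$ and $b+\delta$ lie within $|\delta|$ of $b^\circ$, and by
\eqref{eq:g} each $g_k$ is Lipschitz uniformly in $a$. Thus
$\partial_\delta C=\ph(b^\circ)V(\xi(b^\circ))+O(|\delta|)$ uniformly in $(a,b^\circ)$. At $\delta=0$,
$C$ is the normal copula with correlation $\rho$. The second derivative
$\partial^2_\rho\Phi_2$ is uniformly bounded for correlations in a compact subset of
$(-1,1)$. Therefore, uniformly in $(a,b^\circ)\in\R^2$ and in bounded $t$,
\begin{equation}
C_{\delta,\rho}(\Phi(a),\Phi(b^\circ))-\Phi_2(a,b^\circ;\rho+t\sigma\delta)
=\delta\,\ph(b^\circ)\,(V-t\ph)(\xi(b^\circ))+O(\delta^2).
\label{eq:exp}
\end{equation}
The pair $(b^\circ,\xi(b^\circ))$ ranges over $\R^2$, so the supremum of the absolute
difference is $|\delta|\ph(0)\max_s|V(s)-t\ph(s)|+O(\delta^2)$. Finally,
$\Phi_2(0,0;\rho')=1/4+\arcsin(\rho')/(2\pi)$ shows that any $\rho'$ achieving distance
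$O(|\delta|)$ has $\rho'-\rho=O(|\delta|)$. Only bounded $t$ matter, and minimizing over $t$
proves (b). \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:info}}
\label{app:info}

\emph{(a)} Let $t$ attain \eqref{eq:J} and put $\delta_n=h/\sqrt n$. Let $P_n^0$ be the
no-effect bivariate probit with first-stage index $a$, correlation $\rho+t\sigma\delta_n$
and outcome index $b_n^\circ=\Phi^{-1}\{P_n(y=1\mid w)\}$. Its direct effect is exactly
$R_n$, and $|b_n^\circ-b|\le\delta_n$. The level condition therefore gives
$\limsup P_n^0(\hat T_n>R_n)\le\alpha$.

Given $w$, the tables under $P_n$ and $P_n^0$ have the same margins. By \eqref{eq:exp},
their four cells differ by $\pm\delta_n\ph(b)\{V(\xi)-t\ph(\xi)\}+O(\delta_n^2)$, uniformly in
$w$. The cells are bounded away from zero because the indices are bounded. The
likelihood ratio of one observation is thus $1+\zeta_n$, where $\zeta_n=O(n^{-1/2})$
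uniformly and, under $P_n^0$, $\E\zeta_n=0$ and $n\E\zeta_n^2\to h^2J$. Expanding the
logarithm and applying the Lindeberg theorem, the sample log likelihood ratio
converges under $P_n^0$ to $N(-h^2J/2,\,h^2J)$. The Neyman--Pearson lemma and Le Cam's
third lemma \citep[Chs.~6 and 15]{vdv} give the stated bound on the power of the test
$\indic\{\hat T_n>R_n\}$. If $J=0$, the total variation distance between the two samples
tends to zero and the bound $\alpha$ holds directly.

\emph{(b)} For $\rho=0$, take $t=t^*$ in $J=\min_t\E[\omega(b)e_t(a)^2]$. In general the
integrand of \eqref{eq:J} is $e_t(\xi)^2W$, where
\[
W=\ph(b)\{\Phi(-\xi)H_1+\Phi(\xi)H_0\},\qquad H_k=g_k(b)\big(p_{1k}^{-1}+p_{0k}^{-1}\big),
\]
with $p_{1k}=\int_{-\infty}^bg_k$ and $p_{0k}=\int_b^\infty g_k$. Put
$c_k=-\sigma(\log g_k)'(b)$, so that
\[
c_1=\sigma b+\rho M(\xi),\qquad c_0=\sigma b-\rho M(-\xi).
\]
Since $M'>-1$, we have $(\log g_k)''\ge-1-\rho^2/\sigma^2=-1/\sigma^2$. Hence
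$g_k(b+\sigma s)\ge g_k(b)\exp(-c_ks-s^2/2)$ for all $s$. Integrating over each half-line,
\[
p_{1k}\ge\frac{\sigma g_k(b)}{M(c_k)},\qquad p_{0k}\ge\frac{\sigma g_k(b)}{M(-c_k)},
\qquad\text{so}\qquad H_k\le\frac{\lambda(c_k)}\sigma .
\]
The properties of $\lambda$ give $\lambda(c_1)\le\lambda(b)+|\rho|M(\xi)$ and
$\lambda(c_0)\le\lambda(b)+|\rho|M(-\xi)$. Also $\ph(b)\lambda(b)=\omega(b)\le2/\pi$ and
$\Phi(-\xi)M(\xi)+\Phi(\xi)M(-\xi)=\lambda(\xi)-2\ph(\xi)$. Therefore
\[
\sigma W\le\frac2\pi+\ph(0)\,|\rho|\,\{\lambda(\xi)-2\ph(\xi)\}.
\]
Multiply by $e_{t^*}(\xi)^2$, take expectations and use $\ph(0)=(2/\pi)\sqrt{\pi/8}$.

\emph{(c)} The function $e_t=\sqrt V-t\sqrt\omega$ is continuous in $s$, vanishes at
infinity and is strictly decreasing in $t$ at each $s$. Its sup-norm is convex and
coercive in $t$, so $t^*$ exists, and $K>0$ because $\lambda$ is not constant. The function
$e_{t^*}$ takes both values $\pm\sqrt K$, since otherwise a small change in $t$ would
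lower its sup-norm. Take no covariates and a constant $b$, and let the two values of $a$
be points at which these extremes occur. Because the signs differ, $\Pr(z=1)\in(0,1)$
can be chosen so that $\E[e_{t^*}(a)\sqrt{\omega(a)}]=0$. This is the first-order condition
for $t^*$ to minimize $\E[e_t(a)^2]$, so $J=K\omega(b)$.

For attainment, let $w$ have finite support, and treat $\delta$, $\rho$ and all values of $a$
and $b$ as free parameters of a multinomial model. Write $r_y=\lambda(b)\{y-\Phi(b)\}$. At
$\delta=\rho=0$, the scores for the values of $a$ and $b$ are cell indicators times $r_d$ and
$r_y$. The score for $\rho$ is $r_dr_y$, and the score for $\delta$ is $d\,r_y$. Here $y$ and $d$
are independent given $w$. The efficient score for $\delta$ is therefore
\[
\{d-\Phi(a)\}\{1-t\lambda(a)\}\,r_y,
\]
with $t$ minimizing its variance $\E[\omega(b)e_t(a)^2]$, and the efficient information is $J$.
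As $J>0$, the information matrix is nonsingular on a neighborhood of this point.

Set $\hat T_n=1$ if the sample tables lie in a small fixed neighborhood of the tables at
this point and the one-sided efficient score test rejects $\delta=0$ at level $\alpha$. Set
$\hat T_n=0$ otherwise. Standard theory for regular parametric models
\citep[Chs.~7 and 15]{vdv} gives asymptotic level $\alpha$ uniformly over nearby null
parameters, and limiting power $\Phi(h\sqrt J-\Phi^{-1}(1-\alpha))$ under $P_n$. Since
$0\le R_n<1$, this is the limit of $P_n(\hat T_n>R_n)$. \hfill$\square$

\subsection{Proofs of Proposition~\ref{prop:refit} and Corollary~\ref{cor:example}}
\label{app:refit}

\emph{The population refit.} At $\delta=\gamma_0=0$ both fits are correctly specified. For
each, the scores of the outcome parameters are $(x',d,r_d)'r_y$. They are orthogonal to
the first-stage scores, and the score for the offset is $z\,r_y$. In the inner product
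$\langle\cdot,\cdot\rangle$, functions of $w$ are orthogonal to $d-\Phi(a)$ times functions of
$w$. The residual from projecting $d$ on $(x,r_d)$ is therefore
\[
\tilde d=\tilde\Phi+\{d-\Phi(a)\}\{1-t\lambda(a)\},
\]
where $t$ attains \eqref{eq:J}. It satisfies $\|\tilde d\|^2=S+N+J>0$ and
$\langle z,\tilde d\rangle=\langle\tilde z,\tilde\Phi\rangle$. In particular the information
matrix is nonsingular.

The population maximizer at this point is unique. For the two-step fit this follows
from strict concavity. For the bivariate probit, any maximizer reproduces the true law
and hence $\pi$. Since $\Pr(y=1\mid w)$ does not depend on $z$, while $\partial_aQ=G$ has the
strict sign of the treatment coefficient, that coefficient is zero. The outcome margin
then fixes $\beta$, and independence fixes $\rho=0$.

Compactness and the implicit function theorem now show that the maximizer is unique
and smooth in $(\gamma_0,\delta)$ near the origin. Let $\delta^*(\gamma_0,\delta)$ be its treatment
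coefficient. Correct specification gives $\delta^*(0,\delta)=\delta$. Differentiating the score
equations at the origin shows that $-\partial_{\gamma_0}\delta^*$ is the coefficient on $d$ in
the projection of $z$ on $(x,d,r_d)$:
\[
-\partial_{\gamma_0}\delta^*(0,0)=\frac{\langle\tilde z,\tilde\Phi\rangle}{S+N+J}>0 .
\]
The refitted effect has the sign of $\delta^*$. For small $\delta>0$ it is thus positive on
$[0,\gamma^*)$ and zero at
$\gamma^*=\delta(S+N+J)/\langle\tilde z,\tilde\Phi\rangle+o(\delta)$.

Next, $\Pr(y=1\mid w)=\Phi(b)+\delta\ph(b)\Phi(a)+O(\delta^2)$. Linearizing the score of the
probit of $y$ on $w$ gives
$\gamma_R=\delta\langle\tilde z,\tilde\Phi\rangle/\|\tilde z\|^2+o(\delta)$. Dividing proves
\eqref{eq:over}.

\emph{No covariates.} Here $\Phi(a)$ is linear in $z$, so $N=0$ and
$S=\omega(b)\Var(z)\Delta^2$. The range and its upper endpoint follow from
Proposition~\ref{prop:info}(b) and (c). For unboundedness take $\Pr(z=1)=1/2$, and let
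subscripts denote values at the two first-stage indices $a_0<a_1$. Minimizing the
quadratic in $t$ gives
\[
\frac JS=\frac{2V_0V_1(\lambda_1-\lambda_0)^2}{(V_0\lambda_0^2+V_1\lambda_1^2)\,\Delta^2}
\ \longrightarrow\ \frac{\lambda'(a_0)^2}{\lambda(a_0)^2\,\omega(a_0)}
\qquad\text{as } a_1\downarrow a_0 .
\]
For $a_0\le-1$ we have $|\lambda'(a_0)|\ge\lambda'(1)>0$ and $\lambda(a_0)\le\lambda(0)+|a_0|$. The
denominator equals $\lambda(a_0)^3\ph(a_0)$, which tends to zero as $a_0\to-\infty$. So $J/S$
is unbounded. \hfill$\square$

\medskip
\emph{Proof of Corollary~\ref{cor:example}.} Choose a design without covariates in which
the limit \eqref{eq:over} exceeds $B$. Choose $\delta>0$ so small that $\gamma^*>B\gamma_R>0$
and the distance in Proposition~\ref{prop:twin}(b) is below $\epsilon$. Take the twin of this
bivariate probit. Its outcome index is linear in the binary $z$, with slope
$\gamma=\gamma_R$, and (i) and (ii) hold by Proposition~\ref{prop:twin}.

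The estimators depend only on the observable data, so the population refits are those
found above. On the compact interval $[0,B\gamma]$ they are unique, have nonsingular
Hessians, and give an effect that is bounded below by a positive number. The sample
criteria are smooth functions of the parameters, the offset and finitely many cell
frequencies. The refitted effects therefore converge uniformly on this interval, and
their standard errors are uniformly $O_p(n^{-1/2})$. This proves (iii).
\hfill$\square$

\end{document}
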